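# The exact cost of unknown thresholds in regression trees

Claude

*Autonomous unpublished manuscript*

ABSTRACT. – We determine the asymptotic minimax Kullback–Leibler risk of a tree model with $k$ unknown thresholds, for every shape and every assignment of coordinates to the nodes. Under the uniform design it is $\nu\log N/N$, where $\nu$ counts the thin cells that the tree can place independently, and it is $k\log\log N/N$ when $\nu=0$. Under the least favourable design it is $\lfloor k/2\rfloor\log N/N$ for $k\ge2$, whatever the shape and the dimension. A localized progressive mixture estimator attains the constants in front of $\log N$, even when the design is unknown and the model is wrong.

RÉSUMÉ. – Nous déterminons l'équivalent exact du risque minimax de Kullback–Leibler pour un arbre à $k$ seuils inconnus. Pour des observations uniformes, il dépend d'un invariant combinatoire de l'arbre ; pour la loi la moins favorable, il ne dépend que de $\lfloor k/2\rfloor$. Un mélange progressif localisé atteint les constantes optimales devant $\log N$.

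## 1. INTRODUCTION

Progressive mixtures go back to Barron [3] and Catoni (see [7]). Blanchard [5] applied them to trees asking questions "$x^j<a$?" about an observation $x\in\mathbb R^p$. With a prior depending on the design points, he obtained an oracle inequality in which each threshold costs $\log N/N$, where $N$ is the sample size. He also proved that this order cannot be improved in general. His lower bound uses a special tree: two nested questions on the same coordinate, which together can hide a short interval anywhere.

We ask which thresholds of a given tree are responsible for the logarithm, and exactly how much they cost. Fix a tree $\tau$ with $k$ questions, together with the coordinate examined at each node. The thresholds and the distributions at the leaves are unknown. We prove that $N$ times the minimax risk is equivalent to the following quantities.

| Model | Design | Equivalent |
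|---|---|---|
| $\tau$, some branch repeats a coordinate | uniform | $\nu(\tau)\log N$ |
| $\tau$, no branch repeats a coordinate | uniform | $k\log\log N$ |
| any $\tau$ with $k\ge2$ | least favourable | $\lfloor k/2\rfloor\log N$ |
| all trees with $k\ge2$ questions, $\log p\le N^{o(1)}$ | least favourable | $k\log p+\lfloor k/2\rfloor\log N$ |

The integer $\nu(\tau)$, defined in Section 5, can be much smaller than $k$. A balanced tree that cycles through the coordinates pays a logarithm for only about one question in $2^p$.

The closest earlier results give orders of magnitude. For Gaussian sequences, Gao, Han and Zhang [10] showed that one change point costs $\log\log N$, whereas two or more cost $\log N$. For general trees and squared loss, the oracle inequalities of Chatterjee and Goswami [9] and of Xu, Ghosh and Tan [18] have remainders of order $k\log(Np)/N$, with unspecified constants and no dependence on the shape. Further connections are discussed in Section 7.

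We proceed as follows. Section 2 constructs the estimator and bounds its risk by a local complexity. Section 3 reduces this complexity to a covering problem for the cells of the tree. That problem is solved for arbitrary designs in Section 4 and for designs on the cube in Section 5. Section 6 derives the exact minimax risks.

## 2. A LOCALIZED PROGRESSIVE MIXTURE ESTIMATOR

Let $Z_i=(X_i,Y_i)$, $1\le i\le N$, be exchangeable variables in $\mathbb R^p\times\{0,\dots,c\}$, with $c\ge1$ and $N\ge8$. As in [5], $Z_1$ is the new example and $H$ is the Kullback–Leibler divergence. The risk of an estimator $Q$ is
$$R(Q)=E\,H\big(P(Y_1\in\cdot\mid X_1,Z_2^N),\,Q(\cdot\mid X_1,Z_2^N)\big).$$

A *labelled tree* $\tau$ is a finite binary tree whose $k$ internal nodes $u$ each have two sons and carry a coordinate $\kappa(u)$. Given thresholds $a\in\mathbb R^k$, a point $x$ goes left at $u$ if $x^{\kappa(u)}<a_u$, and right otherwise. The *cell* $A_s(a)$ is the set of points reaching the node $s$. The model $\mathcal F_\tau$ consists of the conditional distributions $f_{a,\theta}$ equal to a probability vector $\theta_s$ on the cell of each leaf $s$.

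We write $f_x=f(\cdot\mid x)$ and $f(Z_i)=f(Y_i\mid X_i)$. For a measure $\mu$ on $\mathbb R^p$, put
$$h(\theta,\theta')=|\sqrt\theta-\sqrt{\theta'}|,\qquad d_\mu^2(f,f')=\int h^2(f_x,f'_x)\,d\mu(x),$$
where the norm is Euclidean. Finally, set
$$L=N-\lceil N/\log N\rceil,\qquad K=(c+2)(k+1)\log(N+1),\qquad \varepsilon=\frac1{K\log N}.$$
The test set is $Z_1^L$ and the estimation set is $Z_{L+1}^N$. We write $T=\sum_{i\le L}\delta_{X_i}$, and $f[y]=\prod_{i\le L}f(y_i\mid X_i)$ for a label vector $y$.

We first build a pilot estimator $g$ which has to beat every $f\in\mathcal F_\tau$ that is far from it. The idea is that of Vovk's leading strategies [17].

Round each probability vector $\theta$ to $\theta'\propto(\lfloor N\theta(y)\rfloor+1)_y$. Then
$$\theta\le e^{(c+1)/N}\theta',\qquad h^2(\theta,\theta')\le(c+1)/N.\tag{1}$$
Let $\mathcal G$ be the set of restrictions to $\{X_1,\dots,X_N\}$ of the members of $\mathcal F_\tau$ with rounded parameters. The sample can be split in at most $(N+1)^k$ ways, so $|\mathcal G|\le e^K$.

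Given a positive probability $\lambda$ on $\mathcal G$ and a sample point $x$, the strictly concave function $\sum_q\lambda(q)\log\langle\sqrt{q_x},v\rangle-|v|^2/2$ has a unique maximizer $v$. It satisfies
$$v=\sum_q\lambda(q)\frac{\sqrt{q_x}}{\langle\sqrt{q_x},v\rangle}.\tag{2}$$
Hence $v$ has positive coordinates and norm one, and is the square root of a probability vector.

Start with $\lambda_{L+1}$ uniform. For $i=L+1,\dots,N$, let $g_i$ be the conditional distribution obtained in this way from $\lambda_i$, and put
$$\lambda_{i+1}(q)=\lambda_i(q)\,\frac{\sqrt{q(Z_i)/g_i(Z_i)}}{\langle\sqrt{q_{X_i}},\sqrt{g_{i,X_i}}\rangle}.$$
By (2) this is again a probability. The pilot $g=g_\tau$ is the average of the $g_i$.

LEMMA 1. – *For every $f\in\mathcal F_\tau$,*
$$E\Big(\log\frac{f[Y_1^L]}{g[Y_1^L]}+\frac12d_T^2(f,g)\Big)\le3K\log N.$$

*Proof.* – Let $q$ be the rounded version of $f$. Since $\lambda_{N+1}(q)\le1$ and $-2\log\langle\sqrt\theta,\sqrt{\theta'}\rangle\ge h^2(\theta,\theta')$,
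$$\sum_{i>L}\Big(\log\frac{q(Z_i)}{g_i(Z_i)}+h^2(q_{X_i},g_{i,X_i})\Big)\le2K.$$
Exchanging $Z_i$ with a test example $Z_t$ does not change $g_i$. In expectation we may therefore evaluate every term at $Z_t$. Both summands are convex in $g_i$, so
$$E\Big(\log\frac{q(Z_t)}{g(Z_t)}+h^2(q_{X_t},g_{X_t})\Big)\le\frac{2K}{N-L}.$$
By (1) and the inequality $\frac12h^2(f_x,g_x)\le h^2(q_x,g_x)+h^2(f_x,q_x)$, replacing $q$ by $f$ and $h^2$ by $h^2/2$ adds at most $2(c+1)/N\le K/(N-L)$. Sum over $t\le L$. □

The second stage is a normalized maximum likelihood distribution [15], with a penalty as in [11], which we centre on the pilot. Define probabilities on label vectors by
$$Q_\tau(y)\propto\sup_{f'\in\mathcal F_\tau}f'[y]\,e^{-2\varepsilon d_T^2(f',g_\tau)},\qquad Q_{\rm mix}(y)=\sum_\tau\pi(\tau)\frac{Q_\tau(y)+g_\tau[y]}2,$$
where $\pi$ is a prior on labelled trees. Our estimator is the progressive average
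$$Q_\pi(y_1\mid X_1,Z_2^N)=\frac1L\sum_{M=1}^LQ_{\rm mix}(y_1\mid Y_2^M).$$
Its risk is governed by the local complexity
$$S_\tau(f)=\sum_y\sup_{f'\in\mathcal F_\tau}f'[y]\,e^{-\varepsilon d_T^2(f',f)}\ \ge1.$$

THEOREM 1. – *For every exchangeable distribution, every $\tau$ and every $f\in\mathcal F_\tau$,*
$$R(Q_\pi)\le R(f)+\frac1L\Big(\log\frac1{\pi(\tau)}+E\log S_\tau(f)+25\Big).$$

*Proof.* – We may assume $R(f)<\infty$. The construction of $Q_{\rm mix}$ commutes with permutations of the test set, so
$$E\log Q_{\rm mix}(Y_1\mid Y_2^M)=E\log Q_{\rm mix}(Y_M\mid Y_1^{M-1}).$$
As in [5], Jensen's inequality and the chain rule give
$$R(Q_\pi)-R(f)\le\frac1LE\log\frac{f[Y_1^L]}{Q_{\rm mix}(Y_1^L)}.$$
Since $d_T^2(f',f)\le2d_T^2(f',g)+2d_T^2(f,g)$, the normalizing constant of $Q_\tau$ is at most $e^{2\varepsilon d_T^2(f,g)}S_\tau(f)$. Therefore
$$\log\frac{f[y]}{Q_\tau(y)}\le\log S_\tau(f)+4\varepsilon d_T^2(f,g).$$
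Now $8\varepsilon\le1$, so $Q_\tau+g\ge Q_\tau^{1-8\varepsilon}g^{8\varepsilon}$. It follows that
$$\log\frac{f[y]}{Q_{\rm mix}(y)}\le\log\frac2{\pi(\tau)}+\log S_\tau(f)+8\varepsilon\Big(\log\frac{f[y]}{g[y]}+\frac12d_T^2(f,g)\Big).$$
By Lemma 1, the last term has expectation at most $24$. □

## 3. FROM LIKELIHOODS TO CELLS

For $\mathcal C\subset\mathcal F_\tau$, put
$$\mathrm{Sh}(\mathcal C)=\sum_y\sup_{f\in\mathcal C}f[y],\qquad \rho^2_{\mathcal C}(x)=\sum_{j=0}^c\Big(\sup_{f\in\mathcal C}\sqrt{f_x(j)}-\inf_{f\in\mathcal C}\sqrt{f_x(j)}\Big)^2.$$
These envelopes are Lebesgue measurable, because any union of nondegenerate boxes is. Let $B_\mu(f,D)=\{f'\in\mathcal F_\tau:d^2_\mu(f',f)\le D\}$. Then
$$S_\tau(f)\le\sum_{j\ge1}e^{1-j}\,\mathrm{Sh}\big(B_T(f,j/\varepsilon)\big).\tag{3}$$
Such sums are usually bounded by covering arguments [8]. The version below needs no lower bound on the probabilities.

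LEMMA 2. – $\mathrm{Sh}(\mathcal C)\le2e\prod_{i\le L}\big(1+2K\rho_{\mathcal C}^2(X_i)\big)$.

*Proof.* – Once the splitting of the test set is fixed, $f[y]$ depends on $y$ only through the table of class counts in the leaves. There are at most $e^K$ pairs consisting of a splitting and a table. For each pair, select a member of $\mathcal C$ with that splitting, if there is one, whose likelihood is at least half the corresponding supremum. Call the resulting set $\mathcal C'$.

Let $U_i(j)=\sup_{f\in\mathcal C}f(j\mid X_i)$, and write $f(j\mid X_i)=U_i(j)r_i(j)$ with $r_i(j)\in[0,1]$. Hölder's inequality gives
$$\sum_y\max_{f\in\mathcal C'}f[y]\le|\mathcal C'|^{1/K}\max_{f\in\mathcal C'}\prod_i\Big(\sum_jU_i(j)\Big)^{1-1/K}\Big(\sum_jU_i(j)r_i(j)^K\Big)^{1/K}.$$
By the arithmetic-geometric mean inequality and Taylor's formula, the $i$th factor is at most
$$\sum_jU_i\Big(1-\frac1K+\frac{r_i^K}K\Big)\le\sum_jU_i\Big(r_i+\frac K2(1-r_i)^2\Big)\le1+2K\rho_{\mathcal C}^2(X_i).$$
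The last step uses $\sum_jU_ir_i=1$ and $(1-r)^2\le4(1-\sqrt r)^2$. □

We next remove the leaf parameters from the problem. Let $\mu$ have total mass at most $N$. A *system of weights* consists of functions $w_s:\mathbb R^p\to[0,8]$, one for each leaf $s$, all constant on the leaf cells of one fixed $f\in\mathcal F_\tau$. For a set $G$ of threshold vectors, let $A_s^+=\bigcup_{a\in G}A_s(a)$ and $A_s^-=\bigcap_{a\in G}A_s(a)$. Define
$$W(a)=\sum_s\int_{A_s(a)}w_s\,d\mu,\qquad V(G)=\sum_s\int_{A_s^+\setminus A_s^-}w_s\,d\mu.$$
For $0<\gamma\le1/2$, let $\mathcal N_\mu(\gamma)$ be the least number with the following property: for all weights and all $m\ge1$, the set $\{a:W(a)\le m\}$ can be covered by that many sets $G$ with $V(G)\le\gamma m$.

LEMMA 3. – *For $f\in\mathcal F_\tau$ and $D\ge1$, the ball $B_\mu(f,D)$ can be covered by at most*
$$\mathcal N_\mu(\gamma)\big(K(5/\gamma)^{c+1}\big)^{k+1}$$
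*classes $\mathcal C$ satisfying $\int\rho_{\mathcal C}^2\,d\mu\le160(c+1)\gamma D$.*

*Proof.* – The map $x\mapsto\sqrt{f_x}$ takes at most $k+1$ values. Around each value, and for each radius $r=2^jN^{-1/2}<2\sqrt2$ with $j\ge0$, take a $\gamma r/2$-net of the Euclidean ball of radius $r$. Together these nets need at most $K(5/\gamma)^{c+1}$ points.

Let $f_{a,\theta}\in B_\mu(f,D)$. Using the nearest value of $\sqrt f$ and the smallest possible radius, we find net points $z_s$ such that
$$|\sqrt{\theta_s}-z_s|\le\gamma\max\{h(\theta_s,f_x),N^{-1/2}\}\quad\text{for all }x.$$
Put $w_s(x)=|z_s-\sqrt{f_x}|^2+1/N$. By the triangle inequality,
$$|\sqrt{\theta_s}-z_s|\le2\gamma\sqrt{w_s(x)},\qquad w_s(x)\le3h^2(\theta_s,f_x)+2/N.\tag{4}$$
In particular $W(a)\le5D$. For each $z=(z_s)$ that occurs, cover $\{W\le5D\}$ by sets $G$ with $V(G)\le5\gamma D$. Group the members of the ball according to $(z,G)$.

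Consider one class. On $A_s^-$, inequality (4) gives $\rho_{\mathcal C}^2\le16(c+1)\gamma^2w_s$. Suppose now that $x$ lies in no $A_s^-$. A member $f'$ of the class sends $x$ to a leaf $s$ with $x\in A_s^+\setminus A_s^-$, and $h(f'_x,f_x)\le2\sqrt{w_s(x)}$. Hence
$$\rho_{\mathcal C}^2(x)\le16(c+1)\sum_sw_s(x)\mathbf 1_{A_s^+\setminus A_s^-}(x).$$
Integrating gives the bound $16(c+1)(5\gamma^2D+5\gamma D)$. □

## 4. ARBITRARY DESIGNS: THRESHOLDS ARE PAID FOR IN PAIRS

In this section $C$ denotes universal constants. Under the same hypothesis as in [5], we can halve the logarithmic penalty.

THEOREM 2. – *For every exchangeable distribution, every $\tau$ and every $f\in\mathcal F_\tau$,*
$$R(Q_\pi)\le R(f)+\frac1L\Big(\log\frac1{\pi(\tau)}+\Big\lfloor\frac k2\Big\rfloor\log N+C(c+1)(k+1)\log K\Big).$$

The proof rests on the following combinatorial fact.

LEMMA 4. – *For all design points, $\mathcal N_T(\gamma)\le N^{\lfloor k/2\rfloor}(CK^3/\gamma)^k$.*

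*Proof.* – Assume $k\ge1$. Put $\ell=\lceil\log_2(N+1)\rceil$ and $\Gamma=\{0,\dots,2^\ell-1\}$. Replace $a_u$ by its rank $\#\{i\le L:X_i^{\kappa(u)}<a_u\}\in\Gamma$. Then $X_i$ goes left at $u$ exactly when $a_u>\xi_{iu}$, for a half-integer $\xi_{iu}$ determined by the design.

The condition $X_i\in A_s(a)$ thus defines an *orthant* $O=\prod_uO_u$, where $O_u$ is $\Gamma$, $\{z>\xi_{iu}\}$ or $\{z<\xi_{iu}\}$. We give it weight $w_s(X_i)$ and call $i$ its index. Then $W(a)$ is the weight of the orthants containing $a$. For a box $G\subset\Gamma^k$, the quantity $V$ is bounded by the weight $V'(G)$ of the orthants that *cross* $G$, that is, meet it without containing it.

Say that $O$ *cuts* an interval $I$ in direction $u$ if $O_u$ meets $I$ without containing it. In that case $I$ contains $\xi_{iu}\pm1/2$. So a dyadic interval cut by $O$ in direction $u$ is determined by its length and the index of $O$. We write $\hat I$ for the dyadic parent of $I$.

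*Choice of a box.* Let $W(a)\le m$ and put $\eta=\gamma m/(k\ell)$. Among products of dyadic intervals containing $a$, choose $G=\prod G_u$ maximizing $\eta\log_2|G|-V'(G)$. Comparison with $\{a\}$ gives $V'(G)\le\gamma m$. In particular, the orthants meeting $G$ weigh at most $2m$.

Call $u$ *active* if $G_u\ne\Gamma$. For active $u$, let $\mathcal B_u$ be the set of orthants which do not cross $G$, but do once $G_u$ is replaced by $\hat G_u$. By maximality, $\mathcal B_u$ weighs at least $\eta$. Each of its members cuts $\hat G_u$ and meets $G_v$ for every $v\ne u$.

It remains to count the boxes obtained in this way. We do so by encoding them, the weighted orthants being known.

*Encoding.* Record the lengths of all the $G_u$. Then remove the active coordinates as follows. Take the first remaining one, $u$, and call it a *leader*. A dyadic interval $I\supseteq G_u$ is *clean* if, for every other remaining $v$, the members of $\mathcal B_v$ cutting $I$ in direction $u$ weigh at most $\eta/(2k)$. Let $I_u$ be the largest clean interval, or $G_u$ if there is none, and record its length.

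If $I_u=\Gamma$, remove $u$. This always happens when $u$ is the only remaining coordinate.

Otherwise $\hat I_u$ is not clean, so it is cut by some $O\in\mathcal B_v$, where $v\ne u$ remains. The same orthant cuts $\hat G_v$. Record $v$, the index of $O$, and two bits selecting the halves. This determines both $I_u$ and $G_v$. Remove $u$ and $v$.

At most $\lfloor k/2\rfloor$ indices are recorded. At the end, $G_v$ is known for every non-leader and $I_u$ for every leader.

*Recovery of the leaders.* Treat the leaders in reverse order. When $u$ is reached, any other $G_v$ still unknown belongs to an earlier leader with $I_v\ne G_v$. For such $v$, the interval $I_v$ was clean at a time when $u$ remained.

Let $\mathcal A$ be the family of orthants that meet $G_v$ in every known direction $v\ne u$ and contain $I_v$ in every unknown direction $v\ne u$. This family is determined by what has been recorded. Its members meet $G_v$ for all $v\neq u$. By cleanness, $\mathcal A\cap\mathcal B_u$ weighs at least $\eta/2$. So for one of the two orientations of $O_u$, say $\{z>\xi_{iu}\}$, the members of $\mathcal A$ cutting $\hat G_u=[\alpha,\beta]$ weigh at least $\eta/4$.

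Let $\Phi(z)$ be the weight of the members of $\mathcal A$ with this orientation such that $z\in O_u$. This function is nondecreasing, and $\Phi(\beta)\ge\Phi(\alpha)+\eta/4$. Moreover $\Phi(\alpha)\le2m$, since the orthants counted there meet $G$. Put
$$j=\lfloor4\Phi(\alpha)/\eta\rfloor+1\le8k\ell/\gamma+1.$$
The first $z$ with $\Phi(z)\ge j\eta/4$ lies in $\hat G_u$. Hence the orientation, the integer $j$ and one more bit determine $G_u$.

Apart from the indices, each coordinate has contributed at most $Ck^2\ell^3/\gamma\le CK^3/\gamma$ possibilities. □

*Proof of Theorem 2.* – Apply Lemma 3 with $\mu=T$ and $\gamma^{-1}=160(c+1)KD$. Each class satisfies $\sum_{i\le L}\rho_{\mathcal C}^2(X_i)\le1/K$, hence $\mathrm{Sh}(\mathcal C)\le2e^3$ by Lemma 2. With Lemma 4 we obtain
$$\mathrm{Sh}(B_T(f,D))\le N^{\lfloor k/2\rfloor}(KD)^J,\qquad J=C(c+1)(k+1).$$
Insert this in (3), using $1/\varepsilon\le K^2$, $J\le CK$ and $\sum_je^{1-j}j^J\le(CJ)^J$. This gives $\log S_\tau(f)\le\lfloor k/2\rfloor\log N+CJ\log K$, and Theorem 1 applies. □

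## 5. DESIGNS ON THE CUBE AND THE SLIVER NUMBER

We now intersect all cells with $[0,1)^p$, write $|A|$ for volume, and take for $\mu$ the Lebesgue measure on the cube multiplied by $N$. Constants $C$ may depend on $k$, $p$ and $c$.

Consider the ancestors of a node $s$ that are labelled with a coordinate $j$. The last of them at which the path to $s$ goes right is the *left wall* of $s$ in coordinate $j$. The last at which it goes left is the *right wall*. If all cells are nonempty, the sides of $A_s(a)$ end at the thresholds of these walls, with $0$ or $1$ replacing a missing wall.

A *sliver* is a node having both walls in the coordinate of its father. One of these two walls is the father, and the other is a higher ancestor. The **sliver number** $\nu(\tau)$ is the largest size of a family of slivers such that

- no member is an ancestor of another;
- their pairs of walls are disjoint.

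Clearly $\nu(\tau)\le\lfloor k/2\rfloor$, and $\nu(\tau)=0$ exactly when no branch repeats a coordinate. Here are three examples.

(a) If all nodes carry the same coordinate, then $\nu=\lfloor k/2\rfloor$. Number the leaves $0,\dots,k$ from left to right and take the odd ones smaller than $k$.

(b) The chain of $2p$ questions that isolates a box has $\nu=1$, since all its slivers lie on one branch.

(c) The balanced tree of depth $d\ge p$ whose levels cycle through the coordinates has $k=2^d-1$ and $\nu=2^{d-p}-1$. Indeed, the higher wall of a sliver has depth less than $d-p$. Conversely, start from a node $u$ of depth less than $d-p$, go right once, and then always left. In the last $p$ levels of questions this path meets the coordinate $\kappa(u)$, and the next node is a sliver with wall $u$. Distinct nodes $u$ lead into distinct subtrees at depth $d-p$.

THEOREM 3. – *Assume that $Z_1^N$ is exchangeable and that the $X_i$ are i.i.d. on the cube, with a density between $1/\zeta$ and $\zeta$. Then for every $\tau$ and every $f\in\mathcal F_\tau$,*
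$$R(Q_\pi)\le R(f)+\frac1L\Big(\log\frac1{\pi(\tau)}+\nu(\tau)\log N+C\log\log N\Big),$$
*where $C$ depends only on $k,p,c,\zeta$.*

We first measure how precisely the thresholds must be described. Fix $a$ with all cells nonempty, and an internal node $u$. For a node having $u$ as a wall, its *width* is the side length of its cell in direction $\kappa(u)$, and its *section* is its volume divided by its width. Let $t_u$ be the least width of such a node. Let $\bar t_u\ge t_u$ be the smaller width of the two sons of $u$.

LEMMA 5. – *If all leaf cells have volume at least $\lambda_0>0$, then*
$$\prod_u\frac{\bar t_u}{t_u}\le2^{k^2}\lambda_0^{-\nu(\tau)}.$$

*Proof.* – For $t_u<t<\bar t_u$, let $\sigma_u(t)$ be the largest section of a node with wall $u$ and width less than $t$. Take a highest node $s$ attaining it. It is not a son of $u$. Its father $v$ therefore has $u$ as a wall, and a section at least as large as that of $s$. By the choice of $s$, the width of $v$ is at least $t$. So $\kappa(v)=\kappa(u)$, the node $s$ is a sliver with walls $u,v$, and
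$$|A_s|<t\sigma_u(t)\le|A_v|.\tag{5}$$
Since $\sigma_u$ is a nondecreasing step function, the map $t\mapsto t\sigma_u(t)$ is injective and piecewise a dilation. Its image $\Lambda_u\subset(\lambda_0,1]$ thus has measure $\log(\bar t_u/t_u)$ for $d\lambda/\lambda$.

Fix $\lambda$ outside the $k$ intervals $(|A_v|/2,|A_v|]$, $v$ internal. Each $u$ with $\lambda\in\Lambda_u$ provides a sliver $s_u$. These slivers are distinct, because their higher walls are. We check that they form a family as in the definition of $\nu$.

By (5), each has volume less than $\lambda$ and a father of volume at least $\lambda$. So none is an ancestor of another. Two of them cannot have the same father $v$, since this would give $\lambda\le|A_v|<2\lambda$. Finally, if $\lambda\in\Lambda_u$, both sons of $u$ have volume greater than $\lambda$. Hence $u$ is not the father of any of these slivers.

Thus $\lambda$ belongs to at most $\nu(\tau)$ of the sets $\Lambda_u$. The excluded values have measure at most $k\log2$ and belong to at most $k$ sets. Integrating against $d\lambda/\lambda$ proves the lemma. □

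LEMMA 6. – *We have $\mathcal N_\mu(\gamma)\le N^{\nu(\tau)}(\gamma^{-1}\log N)^C$. If $\nu(\tau)=0$, then $\mathcal N_\mu(\gamma)\le(\log N)^k\gamma^{-C}$. The covering sets depend on the weights only through the cells of $f$.*

*Proof.* – Put $\lambda_0=\gamma/((k+1)N)$. We first regularize a vector $a$ into a vector $a'$. Going down from the root, replace each threshold by the nearest value for which each son has volume at least $\lambda_0$ times its number of leaves.

When a threshold is moved, the points of the cell whose answer changes lie in a son for which this constraint is an equality. All leaves under that son then have volume $\lambda_0$. So $a$ and $a'$ send a point to the same leaf unless it lies in a leaf cell of $a'$ of volume $\lambda_0$.

*The code.* Call *breakpoints* the numbers $0$, $1$ and the thresholds of $f$ lying between them. Partition $[0,1]$ by the points $b$ and $b\pm\lambda_0(1+\gamma)^j$, for $j\ge0$ and $b$ a breakpoint. With $t_u,\bar t_u$ computed for $a'$, record for each $u$:

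1. the interval of this partition containing $a'_u$;
2. the integers $\lfloor\log_2t_u\rfloor$ and $\lfloor\log_2\bar t_u\rfloor$, and which son is narrower;
3. the interval containing $a_u'$ in the regular grid of mesh $\gamma2^{\lfloor\log_2t_u\rfloor}$.

Item 1 has at most $C\gamma^{-1}\log(N/\gamma)$ values, and item 2 at most $C\log^2(N/\gamma)$.

We count item 3 from the root down, item 2 being fixed at all nodes. The narrower son of $u$ extends from $a'_u$ to $0$, to $1$, or to the threshold of an ancestor $v$ with $t_v\le\bar t_u$. This other end is already known within $\gamma\bar t_u$, and it lies at distance $\bar t_u$ from $a'_u$. There remain at most $C\bar t_u/(\gamma t_u)$ possibilities. By Lemma 5, the total number of codes is at most $N^{\nu(\tau)}(\gamma^{-1}\log N)^C$.

A code confines $a_u'$ to an interval $J_u$ with no breakpoint in its interior and with
$$|J_u|\le\gamma\min\{t_u,\ \min_b|a'_u-b|\}+\lambda_0.\tag{6}$$
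If $\nu(\tau)=0$, then $t_u=\min(a'_u,1-a'_u)$. Item 1 alone then ensures (6), and we record nothing else. This gives the second count.

*Accuracy.* Fix a regularized $a'$, a leaf $s$, and a leaf cell $B$ of $f$. In one coordinate, let their sides be $[l,r)$ and $[b,b')$. If $l=a'_u$ is the threshold of a wall, then $J_u$ either meets $[b,b']$ in a null set or is contained in it. In the latter case $|[l,r)\cap[b,b')|=\min(r-l,b'-l)$. In both cases (6) gives
$$|J_u\cap[b,b')|\le\gamma\,|[l,r)\cap[b,b')|+\lambda_0.$$
The same holds at $r$. Multiplying side lengths, we obtain for the set of regularized vectors sharing the code of $a'$
$$|(A_s^+\setminus A_s^-)\cap B|\le C\big(\gamma|A_s(a')\cap B|+\lambda_0\big).\tag{7}$$

In particular, $|A_s^+|\le C\lambda_0$ as soon as one of these vectors has $|A_s(a')|=\lambda_0$. Regularization therefore matters only on a set of volume at most $C\lambda_0$ determined by the code. Consequently (7) remains true for the set $G$ of all vectors leading to this code, with any $a\in G$ in place of $a'$.

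Multiply (7) by $N$ times the value of $w_s$ on $B$, and sum over $s$ and $B$. This gives
$$V(G)\le C\gamma\,(W(a)+1)\qquad\text{for all }a\in G.\tag{8}$$
Keep the sets $G$ meeting $\{W\le m\}$, and replace $\gamma$ by $\gamma/(2C)$. □

*Proof of Theorem 3.* – Let $P_X$ be the law of $X_1$. The relative deviation inequality of Vapnik and Chervonenkis (see [1]), applied to boxes, states that
$$P\Big(\exists\text{ a box }A:\ P_X(A)-T(A)/L>t\sqrt{P_X(A)}\Big)\le4(2L+1)^{2p}e^{-Lt^2/4}.$$
Hence, on an event $\mathcal E$ of probability at least $1-1/N$, all boxes satisfy $\mu(A)\le C(T(A)+\log N)$. The function $h^2(f'_x,f_x)$ is bounded by $2$ and constant on each of at most $(k+1)^2$ boxes. On $\mathcal E$ it follows that
$$B_T(f,j/\varepsilon)\subset B_\mu(f,D_j),\qquad D_j=Cj\log^2N.$$

Cover this deterministic ball using Lemmas 3 and 6, with $\gamma^{-1}=160(c+1)KD_j$. By Lemma 2 and independence, each class has $E\,\mathrm{Sh}(\mathcal C)\le2e^{1+2\zeta}$. Then (3) yields
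$$E\big(S_\tau(f)\mathbf 1_{\mathcal E}\big)\le N^{\nu(\tau)}(\log N)^C.$$
Outside $\mathcal E$, use $S_\tau(f)\le(c+1)^N$. Jensen's inequality gives $E\log S_\tau(f)\le\nu(\tau)\log N+C\log\log N$, and Theorem 1 applies. □

## 6. THE EXACT MINIMAX RISKS

Let $\mathcal R_N(\mathcal F,P_X)=\inf_Q\sup_{f\in\mathcal F}R(Q)$, where the examples are i.i.d. with design $P_X$ and conditional distribution $f$. Let $\mathcal U$ be the uniform law on the cube.

THEOREM 4. – *Fix $c\ge1$ and $k\ge1$, and let $N\to\infty$. For every labelled tree $\tau$ with $k$ questions:*

(i) *if $\nu(\tau)\ge1$, then $N\mathcal R_N(\mathcal F_\tau,\mathcal U)\sim\nu(\tau)\log N$;*

(ii) *if $\nu(\tau)=0$, then $N\mathcal R_N(\mathcal F_\tau,\mathcal U)\sim k\log\log N$;*

(iii) *if $k\ge2$, then $N\sup_{P_X}\mathcal R_N(\mathcal F_\tau,P_X)\sim\lfloor k/2\rfloor\log N$.*

(iv) *Let $\mathcal F_{k,p}$ be the union of all models with $k\ge2$ questions on $\mathbb R^p$, where $p$ may vary with $N$ subject to $\log p\le N^{o(1)}$. Then*
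$$N\sup_{P_X}\mathcal R_N(\mathcal F_{k,p},P_X)\sim k\log p+\lfloor k/2\rfloor\log N.$$

A direct use of Fano's lemma with the Hellinger distance, as in [5], loses a constant factor. We use instead the classical fact that the Bayes risk is an increment of mutual information (see [12]). We apply it to families that become identifiable just after $N$ observations.

Only the classes $0$ and $1$ are needed. For $b:\mathbb R^p\to[0,1/2]$, let $f^b$ give them probabilities $(1-b)/2$ and $(1+b)/2$. Fix $\delta\in(0,1/3)$, put $n=\lceil(1+\delta)N\rceil$, and define the *energy*
$$\mathsf e(b)=n\int H(f^b_x,f^0_x)\,dP_X.$$
It is within constant factors of $\frac n2\int b^2dP_X$, and equivalent to this quantity when $\sup b\to0$.

LEMMA 7. – *Let $\Omega=\Omega_1\times\dots\times\Omega_r$, with $r$ fixed and $\ell_j=\log|\Omega_j|\to\infty$, and put $\ell=\sum_j\ell_j$. Consider functions $b_\omega$, $\omega\in\Omega$, and test functions $b_{j,\xi}$, $\xi\in\Omega_j$, all with values in $[0,1/2]$. The test function $b_{j,\xi}$ may depend on $\omega_1,\dots,\omega_{j-1}$. Assume that, uniformly,*
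$$\mathsf e(b_\omega)\le(1+2\delta^2+o(1))\ell,\qquad \mathsf e(b_{j,\xi})=(1+2\delta^2+o(1))\ell_j,\tag{9}$$
$$n\int b_{j,\xi}\,\big|b_\omega-\mathbf 1\{\xi=\omega_j\}b_{j,\xi}\big|\,dP_X=o(\ell_j).\tag{10}$$
*Then $\mathcal R_N(\{f^{b_\omega}\},P_X)\ge(1-3\delta-o(1))\,\ell/N$.*

*Proof.* – Draw $n$ examples from $f^{b_\omega}$, and let
$$\Lambda_{j,\xi}=\prod_{i\le n}\big(1+(2Y_i-1)b_{j,\xi}(X_i)\big).$$
For $\xi\ne\omega_j$, its mean is $(1+\int b_\omega b_{j,\xi}\,dP_X)^n=e^{o(\ell_j)}$. For $\xi=\omega_j$, its logarithm has variance $O(\ell_j)$ and mean
$$\mathsf e(b_{j,\xi})+n\int(b_\omega-b_{j,\xi})\operatorname{artanh}(b_{j,\xi})\,dP_X=(1+2\delta^2+o(1))\ell_j.$$
By the Markov and Chebyshev inequalities, with probability tending to one, $\omega_j$ is the only $\xi$ such that $\log\Lambda_{j,\xi}>(1+\delta^2)\ell_j$. The components of $\omega$ can thus be recovered successively.

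Now take $\omega$ uniform, and let $I_i$ be its mutual information with $i$ examples. Fano's inequality gives $I_n\ge(1-o(1))\ell$. Comparison with $f^0$ gives $I_N\le(N/n)\max_\omega\mathsf e(b_\omega)$.

The increment $I_i-I_{i-1}$ is the conditional entropy of $Y_i$ given $(X_i,Z_1^{i-1})$, minus that of $Y_i$ given $(X_i,\omega)$. It is therefore nonincreasing in $i$, and for $i=N$ it equals the Bayes risk. That risk is consequently at least
$$\frac{I_n-I_N}{n-N}\ge\Big(\frac{1-2\delta}{1+\delta}-o(1)\Big)\frac\ell N.\qquad\square$$

*Proof of Theorem 4.* – We have $L\sim N$. The upper bounds in (i) and (iii) follow from Theorems 3 and 2 with $\pi(\tau)=1$. For (iv), apply Theorem 2 with the uniform prior on the at most $(4p)^k$ labelled trees. Each lower bound below applies Lemma 7, after which we let $\delta\to0$.

*Lower bound in* (i). Choose slivers $s_1,\dots,s_\nu$ as in the definition of $\nu$, with fathers $v_j$ and higher walls $u_j$. Define base thresholds $a^0$ from the root down. Inside the subtrees of the $s_j$ they are irrelevant. At $v_j$, put $a^0_{v_j}=a^0_{u_j}$, so that $s_j$ is empty and its brother inherits the whole cell. At every other node, choose a value interior to the relevant side of its cell and different from all previous values.

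No $u_j$ is one of the fathers or lies in the subtree of a chosen sliver. Hence the values $a^0_{u_j}$ are distinct, and each is shared only with $v_j$. All cells outside those subtrees have positive volume. Let $F_j$ be the projection of the cell of $v_j$ on the coordinates other than $\kappa(v_j)$.

Let $\Omega_j$ be a maximal family of consecutive half-open intervals of length $w_j$ in $[a^0_{u_j},a^0_{u_j}+1/\log n]$. Choose $w_j$ so that $\frac12\mathbf 1_{\xi\times F_j}$ has energy $(1+2\delta^2)\log n$ for $\xi\in\Omega_j$. Then $w_j\asymp\log n/n$ and $\ell_j\sim\log n$.

Given $\omega$, move the two walls of each $s_j$ to the ends of $\omega_j$. Let $b_\omega$ equal $1/2$ on the cells of the $s_j$ and $0$ elsewhere, so that $f^{b_\omega}\in\mathcal F_\tau$. For large $n$, the cell of $s_j$ is the product of $\omega_j$ with a box whose faces are within $1/\log n$ of those of $F_j$.

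Take $b_{j,\xi}=\frac12\mathbf 1_{\xi\times F_j'}$, where $F_j'$ is $F_j$ shrunk by $1/\log n$ on each side. Then (9) holds. The integral in (10) vanishes for $\xi=\omega_j$. For $\xi\neq\omega_j$, the support of $b_{j,\xi}$ misses all chosen slivers in the same coordinate, and meets the others in volume $O(\log^2n/n^2)$. So (10) holds too.

*Lower bound in* (iii). Take $X=(t,\dots,t)$ with $t$ uniform on $[0,1]$. All questions then concern the same variable, and we apply (i) with Example (a).

*Lower bound in* (ii). List the internal nodes with ancestors first. For each of them let $\Omega_u=\{1,\dots,J\}$, where $J=\lfloor\log n/(2k\log\log n)\rfloor$, and put $a_u=(\log n)^{-\omega_u}$.

Let $b_{u,\xi}$ be the multiple, of energy $(1+2\delta^2)\log J$, of the indicator of the cell of the left son of $u$ when $\omega_u=\xi$. Set $b_\omega=\sum_ub_{u,\omega_u}$, which is constant on leaf cells. All volumes are at least $n^{-1/2}$, so these functions tend uniformly to zero.

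Compare $b_{u,\xi}$ with $b_{v,\omega_v}$, where $(u,\xi)\ne(v,\omega_v)$. If $u$ and $v$ are not on a common branch, the supports are disjoint. Otherwise consider the coordinate of the lower node, or their common coordinate if $u=v$. Since no branch repeats a coordinate, one support is at least $\log n$ times narrower than the other in this direction. The cosine of the two functions in $L^2$ is thus at most $(\log n)^{-1/2}$. This proves (9) and (10), with $\ell\sim k\log\log n$.

*Lower bound in* (iv). By passing to subsequences and using (iii), we may assume $p\to\infty$. Let $X^i=t+w\sigma_i$, where $t$ is uniform on $[0,1]$. The $\sigma_i$ are independent of $t$ and of one another, take each of the values $\pm1$ with probability $q=1/\log n$, and are otherwise zero.

Fix $r=\lfloor k/2\rfloor$ disjoint closed intervals of positive length in $(0,1)$, in increasing order. Let $\Omega_j$ consist of the triples $(i,i',\alpha)$, with $i\ne i'$ and $\alpha$ a multiple of $w$ in the $j$th interval. To such a triple attach the set
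$$\{X^i\ge\alpha+w,\ X^{i'}<\alpha\}=\{\sigma_i=1,\ \sigma_{i'}=-1,\ \alpha\le t<\alpha+w\}.$$
Its test function is half its indicator. Choose $w$ to make the energy $(1+2\delta^2)\log(p^2n)$. Then $w=n^{-1+o(1)}$ and $\ell_j\sim\log(p^2n)$.

If $k$ is odd, add $\Omega_{r+1}=\{1,\dots,p\}$, with the sets
$$\{X^i\ge1+w-w'\}=\{\sigma_i=1,\ t\ge1-w'\}.$$
Here $w'<w$ is chosen to give energy $(1+2\delta^2)\log p$.

For large $n$, sets from different $\Omega_j$ are disjoint. Two sets from the same $\Omega_j$ share at most a fraction $q$ of their probability. Thus $b_\omega=\sum_jb_{j,\omega_j}$ satisfies (9) and (10), with $\ell\sim k\log p+r\log n$.

This function is represented by a chain of $k$ questions. For $j=1,\dots,r$ in turn, stop with value $0$ if $X^i<\alpha+w$. Otherwise stop with value $1/2$ if $X^{i'}<\alpha$, and else continue. Points of the later sets always continue, because their value of $t$ exceeds $\alpha$ by a fixed amount. If $k$ is odd, ask the remaining question last.

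*Upper bound in* (ii). We first sharpen Lemma 3. Fix one of the at most $(\log N)^k\gamma^{-C}$ sets $G$ constructed in Lemma 6, and put $n_s=1+N|A_s^+|$. By (7), $n_s\le C(1+N|A_s(a)|)$ for all $a\in G$.

Let $f_{a,\theta}\in B_\mu(f,D)$ with $a\in G$. Some leaf cell of $f$ covers at least a fraction $1/(k+1)$ of $A_s(a)$. Hence $\sqrt{\theta_s}$ is within $C\sqrt{D/n_s}$ of a value of $\sqrt f$. Repeat the proof of Lemma 3 with $1/n_s$ in place of $1/N$ at the leaf $s$. Only $O(\log(2D))$ radii are now needed, we still have $W(a)\le CD$, and (8) applies. Taking $\gamma=1/(2D)$, we cover $B_\mu(f,D)$ by $(\log N)^k(2D)^C$ classes with $\int\rho_{\mathcal C}^2d\mu\le C$.

Let $U$ be the upper envelope of such a class, and let $q_{\mathcal C}$ be $U$ normalized at each $x$. For a member $f'=Ur$ of the class,
$$H(f'_x,q_{\mathcal C,x})\le\sum_yU\,(r\log r+1-r)\le\sum_yU\,(1-r)^2\le4\rho_{\mathcal C}^2(x).$$
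So $q_{\mathcal C}$ has risk at most $C/N$ under every member of $\mathcal C$.

We now use the theorem of Le Cam [13] and Birgé [4]. Suppose that in a model every Hellinger ball of radius at least $n_0^{-1/2}$ can be covered by $e^\Delta$ balls of half that radius, where $\Delta\ge1$. Then some estimator with values in the model, based on $n_0$ observations, has mean squared Hellinger error at most $C\Delta/n_0$.

Lemmas 3 and 6, with a small constant $\gamma$, verify this hypothesis with $\Delta=C\log\log N$. Take $n_0=\lceil N/\log\log N\rceil$. We get an estimator $\hat f$ of the true $f$ with $E\,d_\mu^2(\hat f,f)\le C(\log\log N)^2$.

For each integer $D\ge1$, spread prior mass $1/(D(D+1))$ evenly over the $q_{\mathcal C}$ associated with $B_\mu(\hat f,D)$. Run the ordinary progressive mixture on the remaining examples. By [5, Theorem 1], its risk given $\hat f$ exceeds that of any $q_{\mathcal C}$ by at most $(N-n_0)^{-1}$ times the logarithm of the inverse prior mass of $q_{\mathcal C}$. Its risk is therefore at most
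$$\frac CN+\frac{k\log\log N+C\,E\log\big(2+d^2_\mu(\hat f,f)\big)}{N-n_0}=(k+o(1))\frac{\log\log N}N.\qquad\square$$

*Remark.* – The tree used in the lower bound of [5, Theorem 4] has $k=2$ and $\nu=1$. Its minimax risk is therefore equivalent to $\log N/N$.

## 7. DISCUSSION

Counting all the splittings of the sample, as in [5], charges for every threshold. After localization, a logarithm is due only where the tree can move a small cell through many positions while remaining close to one fixed function. This takes two thresholds. Under the uniform design they must be the walls of a sliver. Dependence between the coordinates can make other pairs useful, but by Lemma 4 no design yields more than one logarithm per pair.

Related effects are known elsewhere. In detection problems, Arias-Castro, Donoho and Huo [2] showed that the intervals or rectangles of a grid with $N$ points behave like about $N$ independent alternatives, despite their larger number of parameters. This agrees with Example (b). In active learning, Soltani Moakhar et al. [16] found that the disagreement coefficient of trees depends on whether a branch repeats a coordinate and whether the data form a grid. Our lower bound in Theorem 4(ii) develops the multiscale construction used in [10].

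The exponent in Lemma 4 is that of the theorem of Boissonnat, Sharir, Tagansky and Yvinec [6]: a union of $n$ congruent axis-parallel cubes in $\mathbb R^k$, $k\ge2$, has complexity $O(n^{\lfloor k/2\rfloor})$. That theorem suggested the lemma, which is a weighted shallow cutting in the sense of Matoušek [14]. Our direct proof loses logarithmic factors, but gives the explicit dependence on $k$ needed in Theorem 2.

The results have some limits. The remainder in Theorem 2 is negligible for fixed $c$ and $2\le k\le N^{o(1)}$, but not when $k$ is a power of $N$. The constant $k$ in Theorem 4(ii) is obtained with a separate estimator and a correct model; for $Q_\pi$ we prove only the order $\log\log N/N$ in that case. Finally, we have no efficient way to compute $Q_\pi$. It would be useful to know whether a prior simple enough for the Metropolis algorithm of [5] can attain the same constants.
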